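# Learning Boolean Combinations of Function-Free Horn Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khardon (1999) proved that a universally quantified function-free Horn expression can be exactly learned from equivalence and membership queries, with interpretations as examples. We extend this theorem from one Horn expression to an arbitrary Boolean function of any fixed number of them. The function and the expressions are all unknown, and the oracles report only the value of the combination. The complexity is polynomial in the same parameters as for a single expression. For a fixed number of variables the algorithm also learns existential Horn sentences, and more generally every sentence without quantifier alternation that is built from a fixed number of quantifier-free Horn formulas. We show that one alternation already makes learning as hard as learning DNF. The main step is a polynomial time algorithm for Boolean functions of a fixed number of propositional Horn formulas.

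**Keywords:** exact learning, Horn expressions, Boolean combinations, quantifier alternation

## 1. Introduction

This paper asks how far beyond Horn expressions one can go in the model of exact learning from equivalence and membership queries (Angluin, 1988). Propositional Horn formulas are learnable in polynomial time in this model (Angluin, Frazier, & Pitt, 1992). Khardon (1999) lifted this result to universally quantified function-free Horn expressions, also allowing equalities in the clauses. Suppose that the target has $m$ clauses and $k$ variables, over a set $P$ of predicates of arity at most $a$, and that counterexamples have at most $n$ objects. His algorithms then ask a number of queries polynomial in $m,|P|,k^a,k^k,n$, and their running time is polynomial in these quantities and $n^k$. Among the questions he left open is whether alternating quantifiers can be allowed.

Later work has enlarged the language in several ways. Arias and Khardon (2002) learn closed Horn expressions, which may contain function symbols, from entailment. Konev et al. (2018) treat Horn description logics, and Hermo and Ozaki (2020) learn multivalued dependency formulas, a class of CNF formulas extending propositional Horn. In each case the target is a conjunction of rules.

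Other ways of combining formulas have also been considered. Helmbold, Sloan, and Warmuth (1990) study the learning of nested differences of intersection-closed concepts, and Eiter, Ibaraki, and Makino (2000, 2001) study the structure of differences and disjunctions of Horn theories. The closest learning result is due to Bshouty (2025), who learns any Boolean function of a fixed number of monotone DNF formulas in polynomial time. In our terms, that is the propositional case in which no clause has a positive literal. We know of no published algorithm for general Horn formulas, even for the exclusive-or of two of them.

We show that every Boolean combination of a fixed number $r$ of function-free Horn expressions is learnable. A small target of this kind is

$$
\begin{aligned}
&[\forall X_1,X_2,X_3\ (p(X_1,X_2)\wedge p(X_2,X_3)\to p(X_1,X_3))]\\
&\qquad\leftrightarrow\ [\forall X_1,X_2\ ((p(X_1,X_2)\wedge q(X_1)\to q(X_2))\wedge\neg p(X_1,X_1))].
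\end{aligned}
$$

It combines $r=2$ expressions, each with at most $m=2$ clauses and $k=3$ variables. With $w=r(r+2)k$, our algorithm receives at most

$$
w\,\big((mw^k+1)^r\,(|P|w^a+1)\big)^{2^{r+4}}
$$

counterexamples. For every fixed $r$, its queries and running time are polynomial in Khardon's parameters. His learnability theorem concerns the case $r=1$. The greater generality has two costs: the polynomials have higher degree, and our hypotheses are alternation-free sentences that need not belong to the target class.

The result also answers the question about alternation. Fix a quantifier prefix and a bound on the arity, and consider sentences with that prefix and a Horn matrix. If all the quantifiers are of one kind, the class is learnable in polynomial time. Otherwise it is as hard to learn as DNF, already with predicates of arity at most one.

Several ingredients come from earlier work. Intersecting a counterexample with stored examples, and updating the first suitable entry of a list, are due to Angluin, Frazier, and Pitt (1992). Grounding over a small domain and deleting objects with membership queries follow Khardon (1999). Our propositional hypotheses are nested decision lists, revised in the spirit of Helmbold, Sloan, and Warmuth (1990). Two ingredients are new. The first extracts, from counterexamples alone, assignments that are guaranteed to satisfy all the hidden formulas. The second is an induction on the number of hidden formulas that a counterexample violates inside a stored example.

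Section 2 fixes notation, and Section 3 explains the difficulties through examples. Section 4 proves the propositional result and Section 5 derives the first-order results. Section 6 treats alternation, and Section 7 lists some remaining questions.

## 2. Preliminaries

### 2.1. Horn expressions and their combinations

The signature is a known, finite, nonempty set $P$ of predicates of arity at most $a$. Predicates of arity zero are allowed. There are no constants or function symbols.

A *Horn block* is a quantifier-free conjunction of clauses in the variables $X_1,\dots,X_k$. Each clause has at most one positive relational literal, and may have any number of literals $X_i=X_j$ and $X_i\ne X_j$. A *Horn expression* is the universal closure of a Horn block. We assume $k\ge2$, and let $m\ge1$ bound the number of clauses in a block. A *Boolean combination* of $r$ formulas is an arbitrary Boolean function of their truth values.

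**Definition 1.** The class $\mathcal B_r^k(P)$ consists of the Boolean combinations of $r$ Horn expressions.

**Definition 2.** The class $\mathcal A_r^k(P)$ consists of the Boolean combinations of $r$ sentences of the form $\forall X_1\dots\forall X_k\,\psi$ or $\exists X_1\dots\exists X_k\,\psi$, where each $\psi$ is a Boolean combination of $r$ Horn blocks.

Thus $\mathcal B_r^k(P)\subseteq\mathcal A_r^k(P)$. The largest class learned by Khardon (1999), denoted there by $\mathcal H^k(P,=)$, is contained in $\mathcal B_1^k(P)$.

### 2.2. Examples and semantics

An example is an interpretation $I$ with a finite nonempty set of objects. We use the standard semantics and write $T(I)\in\{0,1\}$ for the truth value of $T$ in $I$. The interpretation induced on a nonempty set $D$ of objects is $I_{|D}$.

Khardon also considers Horn expressions under a semantics in which distinct variables of a clause must denote distinct objects. This case is included, since one can add to each clause the equalities between its distinct variables.

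### 2.3. The learning model

A membership query on $I$ returns $T(I)$, where $T$ is the target. An equivalence query on a hypothesis $H$ either confirms that $H$ and $T$ agree on all examples, or returns an adversarially chosen example on which they differ. We let $n$ be the largest number of objects in a counterexample.

The learner is given $r$, $k$ and $m$. Knowledge of $m$ is removed at the end of Section 5. We describe a learner by its current hypothesis and by how it handles a counterexample. All our algorithms are deterministic.

### 2.4. Propositional formulas

Let $[N]=\{1,\dots,N\}$, with $N\ge1$. An assignment is identified with the set of its true variables and called a *point*. Put $\Omega=[N]\cup\{\bot\}$. No point contains $\bot$.

A Horn clause is written $B\to u$, with $B\subseteq[N]$ and $u\in\Omega$. A set $z\subseteq\Omega$ *covers* this clause if $B\subseteq z$, and *violates* it if in addition $u\notin z$. For Horn formulas $h_1,\dots,h_r$, define

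$$
V(z)=\{i:\ z\text{ violates a clause of }h_i\}.
$$

**Definition 3.** The class $\mathcal B(r,m,N)$ consists of the functions $f(x)=F(V(x))$ on points, where each $h_i$ has at most $m$ clauses and $F:2^{[r]}\to\{0,1\}$ is arbitrary.

For $r=0$ these are the constant functions. Given a representation of $f$, call $b=F(\emptyset)$ the *default value*, and call a point $x$ *deviant* if $f(x)\ne b$. A *common model* is a set $c\subseteq\Omega$ with $V(c)=\emptyset$. The set $\Omega$ is a common model, intersections of common models are common models, and no deviant point is a common model.

## 3. Some illustrative examples

This section is motivation and is not used in the proofs. Consider

$$
f=h_1\oplus h_2,\qquad h_1=\bigwedge_{i=1}^m(p_i\to u_i),\qquad h_2=\bigwedge_{i=1}^m(q_i\to v_i).
$$

Both $h_1$ and $\neg h_1$ are restrictions of $f$, so $f$ needs at least $2^m$ terms in DNF and $2^m$ clauses in CNF. It is not a union of fewer than $m$ Horn theories, since the points $\{p_i\}$ satisfy it and their pairwise intersections do not.

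Nor is $f$ a shallow nested difference of Horn theories. In such a representation there is a decreasing chain of Horn theories, and $f(x)$ is the parity of the number $\lambda(x)$ of them that $x$ satisfies. Note that $\lambda(x\cap y)\ge\min(\lambda(x),\lambda(y))$. Let $\lambda_j$ be the least value of $\lambda$ on the models of $f$ that use only indices up to $j$. Such a model $x$ is the intersection of $x\cup\{p_{j+1},q_{j+1}\}$ and $x\cup\{p_{j+2},q_{j+2}\}$, which are not models. Each of those is an intersection of two models, obtained by adding all $u_i$, or all $v_i$, with $i\le j+2$. Hence $\lambda_j\ge\lambda_{j+2}+2$, and the chain has length at least $m-1$.

Now try the algorithm of Angluin, Frazier, and Pitt on $f$, with deviant points in place of negative examples. The points $\{p_1,q_1,v_1\}$ and $\{p_1,q_1,u_1\}$ are deviant. Their intersection violates both formulas and is not deviant, so both points are stored. The deviant point $\{q_1\}$ then replaces the first of them. The two stored points now violate the same clause, and the invariant that bounds the length of the list is lost.

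One could keep old points instead of replacing them, but old points give misleading answers. Take $r=1$, and suppose that a stored point $s$ violates $p\to u$. Then $x\cap s$ violates this clause for every $x$ containing $p$, even after the clause has been learned. The remedy is to cut $s$ down by intersecting it with a small common model containing $p$. For general $F$, however, a membership query cannot certify that a point is a common model. Section 4.3 obtains common models in another way.

Finally, return to $f$ and add irrelevant variables $z_1,\dots,z_5$. Let

$$
t=\{p_1,q_1,v_1\},\qquad s=\{p_1,z_1,\dots,z_5\},\qquad x=\{p_1,u_1,q_1,z_1,\dots,z_4\}.
$$

Here $x\cap t$ is not deviant. The point $x\cap s$ is deviant, but it violates the same clause as $t$ and is larger, so storing it gains nothing. This happens because $x$ violates a clause of $h_2$ that is covered by $t$ but not by $s$. Inside $s$, then, the point $x$ violates fewer formulas than it does overall. Section 4.4 turns this observation into an induction.

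## 4. The propositional algorithm

Until Section 4.5 we fix $r\ge1$ and a representation of $f\in\mathcal B(r,m,N)$, and assume that $b$ is known. A membership query then decides whether a point is deviant. Put

$$
K=(m+1)^r(N+1),\qquad L_0=1,\qquad L_d=K^3L_{d-1}^2,
$$

so that $L_d=K^{3(2^d-1)}$.

### 4.1. Types

A *type* $\tau$ consists of a nonempty set $J\subseteq[r]$ and one clause of $h_i$ for each $i\in J$. Let $B_\tau$ be the union of the antecedents of these clauses. A point $y$ *has type* $\tau$ if $V(y)=J$ and $y$ violates all the chosen clauses.

There are at most $(m+1)^r-1$ types. Every deviant point has at least one type, and $f$ is constant on the points of a given type. Types appear only in the analysis.

For $\sigma,z\subseteq\Omega$, define

$$
V_\sigma(z)=\{i:\ z\text{ violates a clause of }h_i\text{ that }\sigma\text{ covers}\}.
$$

Directly from the definition,

$$
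V_\sigma(z)\subseteq V(z\cap\sigma),\qquad\text{and}\qquad V_{\sigma'}(z)\subseteq V_\sigma(z)\ \text{ if }\sigma'\subseteq\sigma. \tag{1}
$$

**Lemma 1.** *Let $y$ have type $\tau$. If $B_\tau\subseteq z$ and $V_y(z)\subseteq V(y)$, then $y\cap z$ has type $\tau$. In particular, this holds when $z$ is a common model containing $B_\tau$.*

**Proof:** The point $y\cap z$ covers the clauses of $\tau$ and contains none of their consequents, so it violates them. Any clause violated by $y\cap z$ is covered by both $y$ and $z$, and is violated by one of them. Hence $V(y\cap z)\subseteq V(y)\cup V_y(z)=V(y)$. □

### 4.2. The procedure Cover

The main component of the learner is a procedure called Cover. It receives points one at a time, and after each input it may *post* one point.

**Definition 4.** A run of Cover is *legal* if every input $x$ is deviant, and for every previously posted point $s\subseteq x$, the point $x$ violates no clause covered by $s$.

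We will show that legal runs are short. The learner of Section 4.5 ensures legality.

Cover is given in Table 1. It maintains a family $\mathcal C$ of subsets of $\Omega$, initially $\{\Omega\}$, and three kinds of working data:

- *Records.* A record is a deviant point $y$, stored together with a set $c_y\in\mathcal C$.
- *Ladders.* Each record has a list of points, initially empty, called its ladder.
- *Pools.* A pool is an instance of the procedure in Table 2, with a *level* $d\ge0$ and a *context* $\sigma\subseteq\Omega$. For each $c\in\mathcal C$ there is a *top pool* of level $r+1$ and context $c$. Pools are created when first used.

Whenever a set is added to $\mathcal C$, work on the current input stops, and all records, ladders and pools are erased. This ends a *phase*.

**Table 1.** The procedure Cover.

> On input $x$:
>
> 1. If some record $t$ has $t\subseteq x$ and $c_t\not\subseteq x$, choose one. Let $z_1,\dots,z_q$ be its ladder and put $x'=x\cap c_t$.
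>    - (a) Find the least $j$ with $z_j\not\subseteq x'$, and replace $z_j$ by $z_j\cap x'$. If there is no such $j$, append $x'$. Post the point just written.
>    - (b) If two consecutive entries of the ladder are now equal, add that point to $\mathcal C$.
> 2. If there is no such record, compute $y=\mathrm{Reduce}(x,\Omega)$ and give $x$ to the top pool with context $c_y$.
>
> $\mathrm{Reduce}(y,c)$:
>
> 1. While there is $c'\in\mathcal C$ such that $c\not\subseteq c'$ and $y\cap c'$ is deviant, replace $(y,c)$ by $(y\cap c',\,c\cap c')$.
> 2. If $c\notin\mathcal C$, add $c$ to $\mathcal C$. Otherwise make $y$ a record with $c_y=c$, and return $y$.

**Table 2.** A pool of level $d$ and context $\sigma$.

> A pool of level $0$ does nothing.
>
> A pool of level $d\ge1$ keeps a set $S$ of records, initially empty. For each $(s,c)\in S\times\mathcal C$ it has a *child*, which is a pool of level $d-1$ and context $s\cap c$, and a list called the *buffer* of that child.
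>
> On input $x$, call $s\in S$ a *candidate* if $s\not\subseteq x$ and $x\cap s$ is deviant.
>
> 1. If there is no candidate, add $x\cap\sigma$ to $S$, erase all children and buffers, and return.
> 2. Choose a candidate $s$ of least cardinality, and compute $y=\mathrm{Reduce}(x\cap s,\,c_s)$.
> 3. Give $x$ to the child for $(s,c_y)$. Then append $y$ to the buffer of that child.
> 4. If this buffer has length $L_{d-1}$, add all its entries to $S$, and erase all children and buffers.

In every call $\mathrm{Reduce}(y,c)$, the point $y$ is deviant and $y\subseteq c\in\mathcal C$. The loop ends because $c$ shrinks. If the call returns $y'$, then $y'=y\cap c_{y'}$. By the stopping condition, every record $y$ satisfies

$$
y\subseteq c_y,\qquad\text{and}\qquad c_y\subseteq c'\ \text{ whenever }c'\in\mathcal C\text{ and }y\cap c'\text{ is deviant}. \tag{2}
$$

In particular, $c_y$ is the least member of $\mathcal C$ containing $y$. If the same point is returned twice in a phase, we therefore keep its existing record and ladder.

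Lemmas 2–7 concern legal runs.

### 4.3. Finding common models

**Lemma 2.** *Every member of $\mathcal C$ is a common model. A ladder receives at most $(N+1)^2$ inputs that do not end the phase.*

**Proof:** Assume that the present members of $\mathcal C$ are common models. A set added by Reduce is an intersection of such members, so it is a common model too.

For the ladder of a record $t$ we prove the following invariant: for consecutive entries $z_i,z_{i+1}$, the point $z_{i+1}$ contains $z_i$ and the consequent of every clause covered by $z_i$.

Suppose that position $j$ is written on input $x$. If there is an entry $z_{j+1}$, the invariant for $z_j,z_{j+1}$ survives because $z_j$ only shrinks. If $j>1$, then $z_{j-1}\subseteq x\cap c_t$ by the choice of $j$. Consider a clause covered by $z_{j-1}$. It is covered by $x$ and by $c_t$. The point $x$ does not violate it, because $z_{j-1}$ was posted and the run is legal. The common model $c_t$ does not violate it either. Its consequent therefore lies in $x'=x\cap c_t$. The new $z_j$ is either $x'$ or the intersection of $x'$ with the old $z_j$, so the invariant holds for $z_{j-1},z_j$.

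If $z_i=z_{i+1}$, the invariant says that this point violates no clause. Thus Step 1(b) adds only common models.

While the phase continues, the ladder is a strictly increasing chain of points. It has at most $N+1$ entries. Each entry is written at most $N+1$ times, since it shrinks strictly whenever it is replaced. □

**Lemma 3.**

1. *If a record $y$ has type $\tau$, then $c_y$ is the least member of $\mathcal C$ containing $B_\tau$. Hence records $y,t$ that share a type have $c_y=c_t$.*
2. *At all times $|\mathcal C|\le K$. Hence there are at most $K$ phases.*

**Proof:** Let $(y,c)$ be the pair at the end of the loop of Reduce, and let $y$ have type $\tau$. If $c'\in\mathcal C$ contains $B_\tau$, then $y\cap c'$ is deviant by Lemmas 1 and 2, so $c\subseteq c'$. Thus

$$
B_\tau\subseteq c\subseteq c'\qquad\text{for every }c'\in\mathcal C\text{ containing }B_\tau. \tag{3}
$$

This proves part 1.

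For part 2, we claim that every set $c$ added to $\mathcal C$ is a point, is not already in $\mathcal C$, and satisfies (3) for some type. A set added by Reduce is new and satisfies (3). It is an intersection of members of $\mathcal C$, at least one of which differs from $\Omega$, so by induction it is a point. A point $c$ added by the ladder of $t$ satisfies $t\subseteq c\subsetneq c_t$, because all the points $x'$ given to that ladder do. The claim then follows from part 1, applied to any type of $t$.

Charge each added set to such a type. The sets charged to one type form a strictly decreasing chain of points, so there are at most $N+1$ of them. Therefore $|\mathcal C|\le1+((m+1)^r-1)(N+1)\le K$. □

### 4.4. Bounding the pools

We now work within one phase, so $\mathcal C$ is fixed.

**Lemma 4.** *Suppose that a pool with context $\sigma$ is given $x$. Then:*

1. *The point $y=x\cap\sigma$ is a record, and $c_y\not\subseteq x$.*
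2. *If the pool has positive level, each $t\in S$ is a record contained in $\sigma$, and $t\subseteq x$ implies $c_t\subseteq x$.*

**Proof:** We use induction on the order of the calls.

For a top pool, the record $y$ returned by $\mathrm{Reduce}(x,\Omega)$ equals $x\cap c_y=x\cap\sigma$. If $c_y\subseteq x$, then $y=c_y$ would be a deviant common model, which is impossible.

For a child, let $s$ be the candidate chosen by its parent and $y$ the record returned in Step 2 of Table 2. Then $\sigma=s\cap c_y$ and $y=x\cap s\cap c_y=x\cap\sigma$. Suppose that $c_y\subseteq x$. Then $s\cap c_y=y$ is deviant, and (2) applied to $s$ gives $s\subseteq c_s\subseteq c_y\subseteq x$. This contradicts the fact that $s$ is a candidate. Part 1 follows.

Each member of $S$ was either $x_0\cap\sigma$ for an earlier input $x_0$, or a record contained in an earlier member of $S$. It is therefore a record contained in $\sigma$. A pool is called at most once for each input of Cover, so these records existed before $x$ arrived. Since $x$ reached a pool, Step 1 of Table 1 did not apply to it. This proves part 2. □

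The next lemma gives a condition under which the last difficulty of Section 3 cannot arise.

**Lemma 5.** *Suppose that a pool of positive level with context $\sigma$ is given $x$. Let $y\subseteq x$ be a record with $c_y\not\subseteq x$ and $V_\sigma(x)\subseteq V(y)$. Then every $t\in S$ that shares a type with $y$ is a candidate.*

**Proof:** Let $\tau$ be the shared type. We have $B_\tau\subseteq y\subseteq x$. Since $t\subseteq\sigma$, we also have

$$
V_t(x)\subseteq V_\sigma(x)\subseteq V(y)=V(t).
$$

By Lemma 1, the point $x\cap t$ has type $\tau$ and so is deviant. By Lemma 3, $c_t=c_y\not\subseteq x$. Lemma 4 now gives $t\not\subseteq x$. □

Say that a pool *completes* an input if it finishes handling it without the phase ending.

**Lemma 6.** *If a pool of level $d$ and context $\sigma$ has completed $L_d$ inputs, then one of them satisfies $|V_\sigma(x)|\ge d$.*

**Proof:** The proof is by induction on $d$, and the case $d=0$ is trivial. Let $d\ge1$, and suppose that all inputs completed so far satisfy $|V_\sigma(x)|\le d-1$. We show that there are fewer than $L_d$ of them.

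For a type $\tau$, let $\mu(\tau)$ be the least cardinality of a member of $S$ of type $\tau$, or $N+1$ if there is none. Nothing is removed from $S$, so $\mu(\tau)$ never increases. Divide the inputs into *rounds*, where a round ends when the pool erases its children in Step 1 or Step 4. The set $S$ changes only at the end of a round. We claim that some $\mu(\tau)$ decreases whenever a round ends.

Suppose first that the round ends in Step 1, on input $x$. By Lemma 4 and (1), the point $y=x\cap\sigma$ satisfies the conditions of Lemma 5. There is no candidate, so no member of $S$ shares a type with $y$. Adding $y$ decreases $\mu(\tau)$ for any type $\tau$ of $y$.

Suppose next that the round ends in Step 4, with the buffer of the child for $(s,c)$. This child has context $\sigma'=s\cap c\subseteq\sigma$, and it has completed $L_{d-1}$ inputs, all in the present round. By induction, one of them, say $x$, has $|V_{\sigma'}(x)|\ge d-1$. But $V_{\sigma'}(x)\subseteq V_\sigma(x)$ and $|V_\sigma(x)|\le d-1$, so these two sets are equal. The buffer entry for $x$ is $y=x\cap\sigma'$, and (1) gives

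$$
V_\sigma(x)=V_{\sigma'}(x)\subseteq V(y).
$$

Lemma 4, applied to the child, gives $c_y\not\subseteq x$. Let $\tau$ be a type of $y$. By Lemma 5, every $t\in S$ of type $\tau$ was a candidate for $x$. The candidate chosen was $s$, so $|t|\ge|s|$. Also $|y|<|s|$, since $y\subseteq x\cap s$ and $s\not\subseteq x$. The set $S$ has not changed since $x$ arrived, so adding the buffer decreases $\mu(\tau)$. This proves the claim.

It follows that at most $((m+1)^r-1)(N+1)\le K-1$ rounds end. Each adds at most $L_{d-1}$ records, so $|S|\le(K-1)L_{d-1}$. In a round there are at most $K|S|$ children, and each receives at most $L_{d-1}$ inputs. At most one further input is handled by Step 1. The number of completed inputs is thus at most

$$
K\big(K(K-1)L_{d-1}^2+1\big)<K^3L_{d-1}^2=L_d. \qquad\square
$$

The pool never finds out which entry of a buffer makes progress. It can afford to keep all of them because the length of a buffer does not depend on $|S|$.

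**Lemma 7.** *A legal run of Cover has at most $K^{6\cdot2^r+1}$ inputs.*

**Proof:** No input has $|V_\sigma(x)|\ge r+1$. By Lemma 6, each top pool completes fewer than $L_{r+1}$ inputs. In one phase, the top pools together therefore complete $A\le K(L_{r+1}-1)$ inputs.

Each of these inputs creates at most $r+2$ records. By Lemma 2, the number of inputs in the phase, including the one that ends it, is at most

$$
1+A+A(r+2)(N+1)^2\le1+AK^2\le K^3L_{r+1}.
$$

Here we used $K^2\ge4^r(N+1)^2\ge(r+3)(N+1)^2$. There are at most $K$ phases, and $K^4L_{r+1}=K^{6\cdot2^r+1}$. □

### 4.5. The learning algorithm

For a point $s$ and $u\in\Omega\setminus s$, define

$$
f_{s,u}(x)=f\big((x\cup s)\setminus\{u\}\big).
$$

A membership query to $f_{s,u}$ is answered by one query to $f$. Say that the pair $(s,u)$ *applies* to $x$ if $s\subseteq x$ and $u\notin x$. In that case $f_{s,u}(x)=f(x)$.

**Lemma 8.** *If $u\notin s$ and $s$ covers a clause of some $h_i$ with consequent $u$, then $f_{s,u}\in\mathcal B(r-1,m,N)$.*

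**Proof:** Every point $(x\cup s)\setminus\{u\}$ violates that clause, so $h_i$ can be replaced by a constant. Fixing variables in any other $h_j$ leaves a Horn formula with at most $m$ clauses. □

We now make the dependence on $r$ explicit. Put

$$
K_r=(m+1)^r(N+1),\qquad G_r=K_r^{\,6\cdot2^r+1},\qquad E_r=K_r^{\,2^{r+4}}.
$$

The learner is given in Table 3. It tries both values of $b$. For each posted point it tries all consequents, and it abandons those whose recursive learner makes too many mistakes.

**Table 3.** The algorithm $\mathrm{Learn}_r$ for $\mathcal B(r,m,N)$.

> $\mathrm{Learn}_0$ has a constant hypothesis, which it flips on a counterexample.
>
> For $r\ge1$, start with $b=0$, a new copy of Cover, and an empty list of pairs. Each pair $(s,u)$ on the list has its own copy of $\mathrm{Learn}_{r-1}$ with target $f_{s,u}$.
>
> The hypothesis at $x$ is the prediction of the copy belonging to the first pair that applies to $x$. If no pair applies, it is $b$.
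>
> On a counterexample $x$:
>
> 1. If some pair applies, take the first. If its copy has already received $E_{r-1}$ counterexamples, delete the pair. Otherwise give $x$ to that copy.
> 2. If no pair applies and Cover has already received $G_r$ inputs, flip $b$, empty the list, and start a new copy of Cover.
> 3. In the remaining case, give $x$ to Cover. If it posts a point $s$, append all pairs $(s,u)$ with $u\in\Omega\setminus s$.

**Theorem 1.** *The algorithm $\mathrm{Learn}_r$ exactly learns $\mathcal B(r,m,N)$ after at most*

$$
E_r=\big((m+1)^r(N+1)\big)^{2^{r+4}}
$$

*counterexamples. Its hypotheses are Boolean formulas. Their size, the number of membership queries and the running time are polynomial in $E_r$.*

**Proof:** We use induction on $r$. The case $r=0$ is immediate, so let $r\ge1$.

A point passed on in Step 1 is a true counterexample for the copy that receives it. By Lemma 8 and induction, a pair $(s,u)$ is never deleted in Step 1 if $s$ covers a clause with consequent $u$.

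Suppose that $b=F(\emptyset)$, and let $x$ be a counterexample to which no pair applies. The hypothesis gives $b$, so $x$ is deviant. Let $s\subseteq x$ have been posted by the current copy of Cover. If $x$ violated a clause $B\to u$ covered by $s$, then $(s,u)$ would still be on the list and would apply to $x$. Hence $x$ is a legal next input. By Lemma 7, Step 2 is never executed with this value of $b$. So $b$ is flipped at most once.

For each value of $b$, correct or not, at most $G_r+1$ counterexamples reach Steps 2 and 3. At most $G_r(N+1)$ pairs are created, and each accounts for at most $E_{r-1}+1$ counterexamples. The total is at most

$$
2\big(G_r+1+G_r(N+1)(E_{r-1}+1)\big)\le K_r^3G_rE_{r-1}\le K_r^{\,4+14\cdot2^r}\le E_r.
$$

The following bounds on the work per counterexample hold for every target and either value of $b$. They therefore also cover copies whose targets lie outside the intended class.

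After $g\le G_r$ inputs, a copy of Cover holds at most $g+1$ sets in $\mathcal C$, and $O(rg)$ records, pools and list entries. Each call of Reduce makes at most $N+1$ replacements. Cover thus handles an input in time polynomial in $G_r$. A counterexample passes through at most $r+1$ nested learners and reaches at most one copy of Cover.

By induction, the number of nested learners present at any time is at most $1+G_r(N+1)E_{r-1}\le E_r$. The hypothesis is a nested decision list with one entry for each of them, and can be written as a formula of size polynomial in $E_r$. □

## 5. First-order expressions

Let $T\in\mathcal A_r^k(P)$ with $r\ge1$, and put $\ell=rk$ and $w=(r+2)\ell$. We apply Theorem 1 to interpretations with at most $w$ objects. Unlike a Horn expression, $T$ can change its value in either direction when objects are deleted. The next lemma limits these changes.

**Lemma 9.**

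1. *Every interpretation $I$ has a set $W$ of at most $\ell$ objects such that $T(I_{|D})=T(I)$ for every nonempty $D\supseteq W$.*
2. *Along an increasing sequence of nonempty sets $D$, the value $T(I_{|D})$ changes at most $r$ times.*

**Proof:** An existential sentence is the negation of a universal one. So $T$ is a Boolean combination of universal sentences $U_1,\dots,U_r$, each with $k$ variables. As $D$ grows, each $U_i$ can only change from true to false. This gives part 2.

For part 1, choose one falsifying substitution for each $U_i$ that is false in $I$, and let $W$ consist of the objects used. Every $U_i$ then has the same value in $I_{|D}$ as in $I$. □

### 5.1. Small interpretations

For $1\le j\le w$, an interpretation with domain $[j]$ is an assignment to $N_j\le|P|w^a$ ground atoms. Let $f_j$ be the Boolean function that $T$ defines on these assignments.

Substituting objects for the variables of a Horn block and evaluating the equalities gives a propositional Horn formula with at most $m$ clauses. There are at most $w^k$ substitutions. A Horn expression becomes the conjunction of the resulting formulas, which is again Horn. Hence

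$$
\begin{aligned}
f_j&\in\mathcal B(r,\ mw^k,\ N_j)&&\text{if }T\in\mathcal B_r^k(P),\\
f_j&\in\mathcal B(r^2w^k,\ m,\ N_j)&&\text{if }T\in\mathcal A_r^k(P).
\end{aligned} \tag{4}
$$

We run one propositional learner for each $f_j$, with these parameters. Its membership queries are membership queries to $T$.

### 5.2. The hypothesis

Let $\bar o$ be a nonempty tuple of at most $w$ objects of $I$, with $j$ distinct entries. Let $I[\bar o]$ be the interpretation induced on these entries, renamed $1,\dots,j$ in order of first occurrence. Write $g(\bar o)$ for the current prediction of the $j$th learner on $I[\bar o]$.

**Definition 5.** For $0\le i\le r+1$, an *$i$-chain* is a concatenation $\bar o_0\cdots\bar o_i$ of $\ell$-tuples such that

$$
g(\bar o_0\cdots\bar o_{e-1})\ne g(\bar o_0\cdots\bar o_e)\qquad\text{for }1\le e\le i.
$$

Its *value* is $g(\bar o_0\cdots\bar o_i)$.

Every interpretation has a $0$-chain. The hypothesis $H$ is true in $I$ if and only if some longest chain in $I$ has value $1$.

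This condition is expressed by an alternation-free sentence. For tuples of a given length, "$g(\bar o)=1$" is a quantifier-free formula with one case for each of the at most $w^w$ patterns of equalities among the entries. So there are existential sentences $\Theta_i$ and $\Theta_i^1$ saying that there is an $i$-chain, and that there is one of value $1$. Taking $\Theta_{r+2}$ to be false, we have

$$
H=\bigvee_{i=0}^{r+1}\big(\Theta_i^1\wedge\neg\Theta_{i+1}\big).
$$

**Lemma 10.** *Given a counterexample to $H$ with at most $n$ objects, one can find a counterexample for one of the propositional learners. This takes a search through tuples of length at most $w$, and at most $n^2+r+2$ membership queries.*

**Proof:** Let $H(I)\ne T(I)$. By the definition of $H$, some longest chain has value $H(I)$. Find one, say an $i$-chain $\bar o$.

If $i=r+1$, then $g$ changes $r+1$ times along the $r+2$ prefixes in Definition 5. By Lemma 9, the value of $T$ changes at most $r$ times. Querying these prefixes therefore reveals a wrong prediction.

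Now let $i\le r$, and start with $D$ equal to the domain of $I$. As long as some object outside $\bar o$ can be deleted from $D$ without changing $T(I_{|D})$, delete it. This takes at most $n^2$ queries.

Apply part 1 of Lemma 9 to the final $I_{|D}$. Every object of $D$ outside $\bar o$ lies in $W$, since otherwise it could be deleted. There are thus at most $\ell$ such objects. Allowing repetitions, choose an $\ell$-tuple $\bar o'$ such that the set of entries of $\bar o\bar o'$ is $D$. There is no $(i+1)$-chain, so

$$
g(\bar o\bar o')=g(\bar o)=H(I)\ne T(I)=T(I_{|D}).
$$

Hence $I[\bar o\bar o']$ is the required counterexample. □

### 5.3. The main result

The first-order algorithm repeatedly asks an equivalence query on $H$, applies Lemma 10 to the counterexample, and updates the corresponding propositional learner.

**Theorem 2.** *The following classes are exactly learnable from interpretations with equivalence and membership queries, using alternation-free sentences as hypotheses.*

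1. *The class $\mathcal B_r^k(P)$. The algorithm receives at most $wE$ counterexamples, where*
$$
w=r(r+2)k,\qquad E=\big((mw^k+1)^r(|P|w^a+1)\big)^{2^{r+4}}.
$$
*For fixed $r$, the number of queries is polynomial in $m,|P|,k^a,k^k,n$. The running time is polynomial in these quantities, $n^k$, and the size of the counterexamples.*

2. *The class $\mathcal A_r^k(P)$. For fixed $r,k,a$, the number of queries and the running time are polynomial in $m,|P|,n$.*

**Proof:** Consider part 1. By (4) and Theorem 1, each of the $w$ propositional learners receives at most $E$ counterexamples. By Lemma 10, each counterexample to $H$ supplies one of these. The algorithm therefore stops with a correct hypothesis after at most $wE$ counterexamples.

The number of membership queries is polynomial in $w,E,n$. Writing $H$ and searching for chains take time polynomial in $E$, $w^w$, $n^w$ and the size of the counterexample. For fixed $r$ we have $w=O(k)$, and $w\le k^{O(1)}$ because $k\ge2$. Thus $w^a$ is polynomial in $k^a$, both $w^k$ and $w^w$ are polynomial in $k^k$, and $n^w$ is polynomial in $n^k$.

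Part 2 follows in the same way from the second line of (4), since $r^2w^k$ is now a constant. □

If $m$ is unknown, start with the guess $1$. Whenever a propositional learner exceeds its bound on counterexamples, double the guess and start again. The bounds on the work per counterexample in Theorem 1 hold for arbitrary targets, and Lemma 10 does not depend on $m$. The complexity therefore remains polynomial in the same parameters.

## 6. Alternation of quantifiers

Theorem 2 allows universal and existential sentences side by side. We now show that nesting the two kinds of quantifier makes the problem as hard as learning DNF. In this section, a learner may use any hypotheses that can be evaluated in polynomial time.

**Theorem 3.** *Consider the sentences $\exists Y\forall X\,h$, where $h$ is a Horn block without equality over predicates of arity at most one. If they are learnable with equivalence and membership queries in time polynomial in $m,|P|,n$, then DNF formulas are learnable with these queries in polynomial time. The same holds for the sentences $\forall X\exists Y\,h$.*

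**Proof:** Let $\varphi=t_1\vee\dots\vee t_q$ be the unknown DNF formula. Terms may be repeated, so an upper bound on their number suffices, and such a bound can be found by doubling. Regard the variables of $\varphi$ as predicates of arity zero. Introduce unary predicates $Q_1,\dots,Q_q$, and say that an object has *label* $i$ if it satisfies $Q_i$. Let $i^+$ be the cyclic successor of $i$ in $[q]$. Below, $\lambda\in t_i$ ranges over the literals of $t_i$.

For the first prefix, take

$$
T_1=\exists Y\forall X\Big[\bigwedge_{1\le i<j\le q}\neg\big(Q_i(X)\wedge Q_j(X)\big)\ \wedge\ \bigwedge_{i\in[q]}\ \bigwedge_{\lambda\in t_i}\big(Q_i(Y)\wedge Q_{i^+}(X)\to\lambda\big)\Big].
$$

If some object has two labels, $T_1$ is false. Otherwise, $T_1$ is true if some object has no label, or if some label $i$ occurs while $i^+$ does not. In the remaining case every object has exactly one label and all labels occur. Then $T_1$ has the value of $\varphi$.

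For the second prefix, add a label $0$ and take

$$
\begin{aligned}
T_2=\forall X\exists Y\Big[&\bigwedge_{0\le i<j\le q}\neg\big(Q_i(X)\wedge Q_j(X)\big)\ \wedge\ \neg\big(Q_0(X)\wedge Q_0(Y)\big)\\
&\wedge\bigwedge_{i\in[q]}\big(Q_i(X)\to Q_{i^+}(Y)\big)\ \wedge\ \bigwedge_{i\in[q]}\ \bigwedge_{\lambda\in t_i}\big(Q_0(X)\wedge Q_i(Y)\to\lambda\big)\Big].
\end{aligned}
$$

This sentence is false if some object has two labels, if all objects have label $0$, or if some label $i\ge1$ occurs while $i^+$ does not. Otherwise, it is true if label $0$ does not occur or some object has no label. In the remaining case every object has exactly one label and all labels occur. Then $T_2$ has the value of $\varphi$.

Both matrices are Horn blocks of polynomial size. For either sentence, the case analysis answers a membership query using at most one membership query to $\varphi$.

For an assignment $z$, let $I_z$ have one object for each label, and give the predicates of arity zero the values in $z$. The target has value $\varphi(z)$ in $I_z$. When the first-order learner proposes $H$, ask an equivalence query for $\varphi$ on the function $z\mapsto H(I_z)$. Either this function equals $\varphi$ and we are done, or we obtain a counterexample $z$ and return $I_z$. These counterexamples have at most $q+1$ objects, so the simulation takes polynomial time. □

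**Corollary 1.** *Fix a quantifier prefix and an arity bound $a\ge1$. The function-free sentences with this prefix and a Horn matrix are learnable in polynomial time if the prefix has no alternation. Otherwise they are at least as hard to learn as DNF.*

**Proof:** Without alternation the sentences lie in $\mathcal A_1^k(P)$ for a fixed $k$. With alternation, apply Theorem 3 to two quantifiers of different kinds and leave the other variables unused. □

There is cryptographic evidence that DNF is not learnable in this model. Angluin and Kharitonov (1995) show, assuming one-way functions, that membership queries do not help in the distribution-free prediction of DNF. Daniely and Vardi (2021) derive the hardness of that prediction problem from local pseudorandom generators.

## 7. Concluding remarks

The learnability of function-free Horn expressions extends to all Boolean combinations of a fixed number of them. For a fixed number of variables it extends further, to alternation-free sentences built from a fixed number of Horn blocks. Allowing alternation would give an algorithm for DNF. So would a running time polynomial in $r$ for disjunctions, since each term of a DNF formula is a Horn formula.

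Several questions remain. The degree of the polynomial in Theorem 1 is exponential in $r$, because each level of pools squares the bound for the level below. We do not know whether a degree polynomial in $r$ is possible. We have also not determined when hypotheses can be taken from the target class itself. Finally, it would be interesting to know whether the result extends to Boolean combinations of the closed Horn expressions of Arias and Khardon (2002).
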